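# A short proof of the stability of the risk hull method for projection estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study projection estimators for the inverse problem $Y=Af+\varepsilon\xi$ when the singular values of $A$ decay polynomially and are observed with Gaussian noise. Marteau (2009) gave an oracle inequality for risk hull minimization in this model. We give a short, self-contained proof that does not use the hull property. After conditioning on the observed singular values, one maximal inequality controls the choice of the bandwidth. The restriction $\alpha>1$ on the penalty parameter and the remainder in $1/(\alpha-1)$ disappear. The original statement needs two qualifications, as we show by examples. The deterministic cap on the bandwidth must not be too small, and for certain exceptional sequences of singular values the leading factor must depend on $\alpha$.

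*Keywords:* Oracle inequality; Risk hull; Noisy operator; Spectral cut-off

## 1. Introduction

Let $A$ be an injective compact operator between separable Hilbert spaces. We wish to estimate $f$ from
$$Y=Af+\varepsilon\xi,\tag{1.1}$$
where $\xi$ is a Gaussian white noise and $0<\varepsilon<1$. A projection estimator inverts $A$ on its first $N$ singular vectors, and the statistical question is how to choose $N$ from the data.

Cavalier et al. (2002) proved oracle inequalities for the choice based on unbiased risk estimation (URE). Since this rule is numerically unstable, Cavalier and Golubev (2006) added a penalty to it and obtained the risk hull minimization (RHM) method. Marteau (2010) extended RHM to other spectral regularizations.

These rules require the singular values of $A$. Imperfectly known operators have been studied by Efromovich and Koltchinskii (2001) and Hoffmann and Reiß (2008), among others. For singular values observed with noise, Cavalier and Hengartner (2005) treated URE, and Marteau (2009, Theorem 1) treated RHM.

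The only proof of the latter theorem known to us is the original one. It combines five lemmas with the hull theorem and several other estimates of Cavalier and Golubev (2006). Edgeworth-type expansions enter twice, once in the hull theorem and once in the comparison of the true and noisy penalties. The errors in the singular values are handled by Taylor expansions.

Our proof uses none of these results. It rests on three observations.

1. The remainder allowed in the theorem is already that of URE. The penalty therefore does not have to dominate any stochastic term, and can be discarded at the selected bandwidth.
2. Given the observed singular values, the criterion is exactly a penalized URE criterion for a slightly distorted signal. No Taylor expansion is needed.
3. The noisy penalty has to be bounded only from above, at the oracle bandwidth. Its continuity and its first-order asymptotics suffice.

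Several ingredients have earlier sources. Cavalier and Golubev (2006, Theorems 3 and 4) obtained the URE remainder for a known operator, and our Lemma 1 uses the exponential martingale technique of their Lemma 3. In their Section 2.3 they also state the asymptotic equivalent of the penalty and prove a lower bound. We derive the equivalent by Cramér's tilting argument, as in the Gärtner–Ellis theorem (Dembo and Zeitouni, 1998). The localization of the stopping rule follows Cavalier and Hengartner (2005). Marteau (2009) conditions on the observed singular values to handle the penalty, and Rochet (2011) does so systematically for threshold estimators.

Section 2 defines the estimator. Section 3 states the theorem and compares it with the original statement. Section 4 contains three lemmas, and Section 5 the proof of the theorem.

## 2. The risk hull method

### 2.1. The sequence model

Let $(b_k,\phi_k,\psi_k)_{k\ge1}$ be a singular system of $A$, and identify $f$ with the sequence $\theta\in\ell^2$ given by $\theta_k=\langle f,\phi_k\rangle$. Then (1.1) becomes
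$$y_k=b_k\theta_k+\varepsilon\xi_k,\qquad k\ge1,$$
with independent standard Gaussian variables $\xi_k$. Throughout, we assume that for some $\beta,d_0,d_1>0$,
$$d_0k^{-\beta}\le b_k\le d_1k^{-\beta},\qquad k\ge 1.\tag{2.1}$$
The projection estimator with bandwidth $N\ge1$ is $\sum_{k\le N}b_k^{-1}y_k\phi_k$. Its quadratic risk is $\sum_{k>N}\theta_k^2+\varepsilon^2\sum_{k\le N}b_k^{-2}$.

### 2.2. Data-driven bandwidths

Set
$$\eta_N=\varepsilon^2\sum_{k\le N}b_k^{-2}(\xi_k^2-1),\qquad U_0(N)=\inf\{t>0:\ \mathbb E\,\eta_N\mathbf 1_{\{\eta_N\ge t\}}\le\varepsilon^2\}.\tag{2.2}$$
For a known operator, RHM minimizes
$$-\sum_{k\le N}b_k^{-2}y_k^2+2\varepsilon^2\sum_{k\le N}b_k^{-2}+(1+\alpha)U_0(N).$$
The value $\alpha=-1$ gives URE.

### 2.3. The case of a noisy operator

Suppose now that the $b_k$ are known only through
$$x_k=b_k+\sigma\zeta_k,\qquad k\ge1,$$
where $0<\sigma<1$ and the $\zeta_k$ are independent standard Gaussian variables, independent of $(\xi_k)$. Write $\mathbb E_x$ for the conditional expectation given $x=(x_k)$, and put $L=\log(1/\sigma)$.

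Given a deterministic cap $T_0=T_0(\sigma)\in\{1,2,\dots,\infty\}$, define
$$M=\min\{k\le T_0:\ |x_k|\le\sigma L^{3/2}\}-1,$$
with $M=T_0$ if the set is empty. The variable $M$ is almost surely finite. Its deterministic counterparts are
$$M_0=\min\{k:\ b_k\le\sigma L^2\},\qquad M_1=\min\{k:\ b_k\le\sigma L\}.$$
We assume that for some $\bar\sigma>0$,
$$T_0\ge M_0\quad\text{whenever }\sigma\le\bar\sigma.\tag{2.3}$$
This condition is implicit in Marteau (2009), whose proof uses that $M>M_0$ with high probability.

Let $U_0(N,x)$ be given by (2.2) with $x_k$ in place of $b_k$ and $\mathbb E_x$ in place of $\mathbb E$. The criterion becomes
$$V_\alpha(x,y,N)=-\sum_{k\le N}x_k^{-2}y_k^2+2\varepsilon^2\sum_{k\le N}x_k^{-2}+(1+\alpha)U_0(N,x),$$
and the estimator is
$$\theta^\star=\sum_{k\le N^\star}x_k^{-1}y_k\phi_k,\qquad N^\star=\arg\min_{1\le N\le M}V_\alpha(x,y,N).\tag{2.4}$$
Ties are broken by any measurable rule, and $\theta^\star=0$ if $M=0$.

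## 3. Theoretical results and examples

### 3.1. Main result

Let $\bar N_0$ be a minimizer over $N\ge1$ of
$$R_\alpha(\theta,N)=\sum_{k>N}\theta_k^2+\varepsilon^2\sum_{k\le N}b_k^{-2}+(1+\alpha)U_0(N).$$
Put $\Gamma(\theta)=0$ if $\bar N_0\le M_0$, and otherwise
$$\Gamma(\theta)=\sum_{k=M_0}^{\bar N_0}\theta_k^2+\varepsilon^2\sum_{k=M_0}^{\bar N_0}b_k^{-2}+(1+\alpha)\,[U_0(\bar N_0)-U_0(M_0)].$$

Call the sequence $(b_k)$ *critical* if $\mathbb E(\eta_N)_+=\varepsilon^2$ for some $N\ge2$. This property does not depend on $\varepsilon$. Set $\chi=1$ for critical sequences and $\chi=0$ for all others.

**Theorem 1.** *Assume (2.1) and (2.3), and let $\theta^\star$ be defined by (2.4). There exist a constant $C$ and finite numbers $\rho_\sigma\ge0$, depending only on $(b_k)$ and $\bar\sigma$, with $\rho_\sigma\to0$ as $\sigma\to0$, such that the following holds. For all $\varepsilon,\sigma\in(0,1)$, $\theta\in\ell^2$, $\gamma\in(0,1/4]$ and $\alpha\ge-1$,*
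$$\mathbb E\|\theta^\star-\theta\|^2\le(1+\varphi_\sigma(\gamma))\inf_NR_\alpha(\theta,N)+\frac{C\varepsilon^2}{\gamma^{4\beta+1}}\Big(1+\frac{\sigma^2}{\varepsilon^2}\|\theta\|^2\Big)^{2\beta+1}+\Gamma(\theta)+\Omega,\tag{3.1}$$
*where*
$$\varphi_\sigma(\gamma)=C\gamma+\big(1+\chi(1+\alpha)\big)\rho_\sigma,\qquad \Omega=CM_1(1+\|\theta\|^2)\,e^{-L^2}.$$

Theorem 1 of Marteau (2009) is inequality (3.1) for $\alpha>1$, with an additional term $C\varepsilon^2/(\alpha-1)$ and with $e^{-L^{1+\tau}}$, for some $\tau>0$, in place of $e^{-L^2}$. There, $\varphi_\sigma(\gamma)$ is only required to vanish as $\gamma,\sigma\to0$. Under (2.3), that theorem thus follows from ours with $\tau=1$. Its standing assumption $\sigma=O(\varepsilon)$ is not needed.

The original statement does not say whether $\varphi_\sigma(\gamma)$ may depend on $\alpha$. Ours does not depend on $\alpha$ unless $(b_k)$ is critical.

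Criticality is exceptional. For example, $b_k=k^{-\beta}$ with $\beta\ge1$ is not critical, since Jensen's inequality gives $\mathbb E(\eta_N)_+\ge4\sqrt{2/(\pi e)}\,\varepsilon^2>\varepsilon^2$ for $N\ge2$. Critical sequences do exist: take $b_1=b_2=\sqrt{2/e}$ and use $\mathbb E(\xi_1^2+\xi_2^2-2)_+=2/e$.

### 3.2. Two examples

We show that neither qualification can be removed, from (3.1) or from the original inequality. The examples use the lemmas of Section 4 and play no part in the proof of Theorem 1. In both, $\varepsilon=\sigma\to0$ and $\gamma$ is small and fixed.

**Example 1: for a critical sequence, $\varphi_\sigma(\gamma)$ must depend on $\alpha$.** Assume (2.1) and (2.3), and let $\mathbb E(\eta_j)_+=\varepsilon^2$ with $j\ge2$. Take $\theta_j=1$ and $\theta_k=0$ for $k\ne j$.

Since $U_0(j)=0$, we have $R_\alpha(\theta,j)=O(\sigma^2)$ and $\bar N_0\le j$ for every $\alpha$. If $\varphi_\sigma(\gamma)$ did not depend on $\alpha$, the right-hand side of either inequality would be $O(\sigma^2)$ uniformly in $\alpha\ge2$.

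Let $\mathcal B$ be the event of Lemma 3, and let $\mathcal A=\mathcal B\cap\{\zeta_1<0,\dots,\zeta_j<0\}$. Its probability tends to $2^{-j}$. For small $\sigma$, on $\mathcal A$ we have $0<x_k<b_k$ for $k\le j$. Lemma 2(i) then gives $U_0(n,x)>0$ for all $n\ge j$, and also $U_0(1,x)=0$.

Hence, for each outcome in $\mathcal A$, we have $N^\star<j$ once $\alpha$ is large, and the loss is then at least 1. By Fatou's lemma,
$$\liminf_{\alpha\to\infty}\mathbb E\|\theta^\star-\theta\|^2\ge P(\mathcal A),$$
which contradicts the bound $O(\sigma^2)$.

**Example 2: condition (2.3) cannot be omitted.** The cap $T_0=\lfloor\sigma^{-2}\rfloor$, suggested in Marteau (2009), satisfies (2.3) when $\beta\ge1/2$. Suppose instead that $\beta<1/2$. Let $j=T_0+1$, and take $\theta_j=\sigma^{-1}$ and $\theta_k=0$ for $k\neq j$. Since $M<j$, the risk is at least $\sigma^{-2}$.

For $\alpha=2$, Lemma 2(ii) gives $R_\alpha(\theta,j)=O(\sigma^2j^{2\beta+1})=O(\sigma^{-4\beta})$. It follows that $\bar N_0=O(j)=o(M_0)$, so $\Gamma(\theta)=0$. The right-hand side of either inequality is therefore $O(\sigma^{-4\beta})=o(\sigma^{-2})$.

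For this cap, Theorem 1 holds once $M_0$ is replaced by $M_0\wedge T_0$ in $\Gamma(\theta)$. Indeed, the proof only needs this index to tend to infinity and to be at most $M$ on $\mathcal B$.

### 3.3. Conclusion

Inequality (3.1) holds for every $\alpha\ge-1$, including URE, so it does not depend on the hull property. As in the original statement, the constant $C$ is unspecified. Cavalier and Golubev (2006) attribute the practical advantage of RHM over URE to the size of such constants, and our argument says nothing about that advantage.

## 4. Technical lemmas

From now on, $c$ and $C$ denote positive constants that depend only on $(b_k)$ and $\bar\sigma$ and may change from line to line. Put $K=4\max(d_0^{-2},d_1^2)$ and
$$\mathcal P_n=\{v\in\mathbb R^n:\ K^{-1}k^{2\beta}\le v_k\le Kk^{2\beta}\text{ for all }k\le n\}.$$
We use the inequality of Ville (1939): a nonnegative supermartingale started at 1 ever reaches the level $e^t$ with probability at most $e^{-t}$.

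**Lemma 1.** *Let $z_k=\mu_k+s_k\xi_k$ for $1\le k\le m$, where $\mu_k,s_k$ are deterministic and $(s_k^2/\varepsilon^2)_{k\le m}\in\mathcal P_m$. For $0\le n\le m$, put*
$$S_n=\sum_{k\le n}(z_k^2-\mu_k^2-s_k^2),\qquad r(n)=\sum_{k\le n}s_k^2+\sum_{n<k\le m}\mu_k^2.$$
*Then, for all $0\le N\le m$ and $0<\gamma\le1$,*
$$\mathbb E\max_{1\le n\le m}\big[S_n-S_N-2\gamma\,(r(n)+r(N))\big]_+\le C\varepsilon^2\gamma^{-4\beta-1}.$$

**Proof.** By scaling, assume $\varepsilon=1$. We have $-\log(1-t)-t\le t^2$ for $|t|\le1/2$. So, whenever $|\lambda|s_k^2\le1/4$,
$$\log\mathbb Ee^{\lambda(z_k^2-\mu_k^2-s_k^2)}=\frac{2\lambda^2s_k^2\mu_k^2}{1-2\lambda s_k^2}-\frac12\log(1-2\lambda s_k^2)-\lambda s_k^2\le4\lambda^2s_k^2(\mu_k^2+s_k^2).\tag{4.1}$$
Define
$$X_n=S_n-S_N-\gamma\sum_{n\wedge N<k\le n\vee N}(\mu_k^2+s_k^2).$$

Let $q\in\{1,2,4,\dots\}$ with $q\ge N$, and put $\lambda_q=\gamma/(4Kq^{2\beta})$. Then $4\lambda_qs_k^2\le\gamma$ for $k\le q\wedge m$. By (4.1) with $\lambda=\pm\lambda_q$, the process $e^{\lambda_qX_n}$ is a supermartingale started at 1, both as $n$ increases from $N$ to $q\wedge m$ and as $n$ decreases from $N$ to 0.

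Ville's inequality gives $P(\max_{n\le q\wedge m}X_n\ge t)\le2e^{-\lambda_qt}$. Integrating,
$$\mathbb E\Big[\max_{n\le q\wedge m}X_n-t\Big]_+\le2\lambda_q^{-1}e^{-\lambda_qt},\qquad t\ge0.\tag{4.2}$$

Given $n\ge1$, let $q$ be the least power of two with $q\ge n\vee N$. The quantity $r(n)+r(N)$ is at least the sum appearing in $X_n$. It is also at least $\sum_{k\le n\vee N}s_k^2\ge cq^{2\beta+1}$. Hence
$$S_n-S_N-2\gamma(r(n)+r(N))\le X_n-c\gamma q^{2\beta+1}.$$
Summing (4.2) over $q$, we bound the expectation in the lemma by
$$\frac C\gamma\sum_{q}q^{2\beta}e^{-c\gamma^2q}=\frac{C}{\gamma^{4\beta+1}}\sum_q(\gamma^2q)^{2\beta}e^{-c\gamma^2q}.$$
The last sum is bounded uniformly in $\gamma$, because $t^{2\beta}e^{-ct}\le C\min(t^{2\beta},t^{-1})$ and $q$ runs through powers of two. $\square$

We turn to the penalty. For $v\in(0,\infty)^n$ and $t\ge0$, put
$$\eta(v)=\sum_{k\le n}v_k(\xi_k^2-1),\qquad h_v(t)=\mathbb E\,\eta(v)\mathbf 1_{\{\eta(v)\ge t\}},\qquad u(v)=\inf\{t>0:\ h_v(t)\le1\}.$$
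Thus $U_0(n)=\varepsilon^2u(b_1^{-2},\dots,b_n^{-2})$ and $U_0(n,x)=\varepsilon^2u(x_1^{-2},\dots,x_n^{-2})$. Write $\|v\|$ for the Euclidean norm, and let $\Psi(t)=2t\sqrt{\log t}$ for $t\ge1$.

**Lemma 2.**

*(i) For fixed $n$, both $h_v(0)$ and $u(v)$ are continuous in $v$. The number $h_v(0)$ increases strictly when a coordinate of $v$ is increased or a new coordinate is appended. Moreover $u(v)\ge h_v(0)-1$, and $u(v)=0$ if $h_v(0)\le1$.*

*(ii) As $n\to\infty$, $u(v)/\Psi(\|v\|)\to1$ uniformly over $v\in\mathcal P_n$.*

**Proof.** (i) The variable $\eta(v)$ has a density that is positive on $(0,\infty)$. So $h_v(t)$ decreases strictly to 0 in $t$, and is jointly continuous in $(v,t)$ by dominated convergence. In particular $u(v)=0$ if $h_v(0)\le1$.

For $t>0$, the sets $\{u<t\}=\{v:h_v(t)<1\}$ and $\{u>t\}=\{v:h_v(t)>1\}$ are open, so $u$ is continuous. The inequality $h_v(0)\le t+h_v(t)$, taken at $t=u(v)$, gives the lower bound on $u(v)$.

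Finally, let $X$ be centred and independent of $\xi_k$. The function $g(s)=\mathbb E(X+s(\xi_k^2-1))_+$ is convex. For $s>0$ we have $g(s)>g(0)$ by Jensen's inequality given $X$, which is strict on $\{X\le0\}$. Hence $g$ is strictly increasing on $[0,\infty)$, which proves the monotonicity of $h_v(0)$.

(ii) Take any sequence of vectors $v\in\mathcal P_n$ with $n\to\infty$. Put $V=\|v\|$, which is of order $n^{2\beta+1/2}$, and $Z=\eta(v)/\Psi(V)$. For fixed $\lambda>0$,
$$V^{2\lambda Z}=\exp\sum_{k\le n}q_k(\xi_k^2-1),\qquad q_k=\frac{\lambda v_k\sqrt{\log V}}{V}=O\Big(\sqrt{\frac{\log n}{n}}\Big).$$
Now $\log\mathbb Ee^{q(\xi_1^2-1)}=q^2+O(q^3)$ as $q\downarrow0$, while $\sum q_k^2=\lambda^2\log V$ and $\sum q_k^3\to0$. Therefore
$$\mathbb E\,V^{2\lambda Z}=(1+o(1))\,V^{\lambda^2}.\tag{4.3}$$

Let $t>1$. Once $2\log V\ge1$, we have $Z\mathbf 1_{\{Z\ge t\}}\le tV^{2t(Z-t)}$. So (4.3) gives
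$$h_v(t\Psi(V))\le(1+o(1))\,t\,\Psi(V)V^{-t^2}\to0.$$

Let $0<t<1$, and put $\kappa=(1-t)/2$ and $\lambda=t+\kappa=1-\kappa$. Considering in turn the cases $t\le Z\le1$, $Z>1$ and $Z<t$, we get
$$V^{2\lambda Z}\le V^{2\lambda}\mathbf 1_{\{Z\ge t\}}+V^{2(Z-\kappa)}+V^{2t(Z+\kappa)}.$$
By (4.3), each of the last two terms has expectation $(1+o(1))V^t$. This is negligible compared with $V^{\lambda^2}=V^{t+\kappa^2}$. Hence
$$P(Z\ge t)\ge(1+o(1))V^{\lambda^2-2\lambda}=(1+o(1))V^{\kappa^2-1},$$
and $h_v(t\Psi(V))\ge t\Psi(V)P(Z\ge t)\to\infty$. Since $h_v$ is decreasing, the two limits prove (ii). $\square$

For the last lemma, set
$$a_k=b_k/x_k,\qquad\delta=3L^{-1/2},\qquad\mathcal B=\{|\zeta_k|\le3L\text{ for all }k\le M_1\}.$$

**Lemma 3.** *There exist $\sigma_0>0$ and numbers $\omega_\sigma\ge0$, depending only on $(b_k)$ and $\bar\sigma$, with $\omega_\sigma\to0$ as $\sigma\to0$, such that the following holds on $\mathcal B$ for $\sigma\le\sigma_0$.*

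*(i) We have $M_0\le M<M_1$, and $|a_k-1|\le\delta\le1/2$ for all $k\le M$. In particular $(x_k^{-2})_{k\le M}\in\mathcal P_M$.*

*(ii) For every $n\ge1$,*
$$U_0(n\wedge M,x)-\min_{1\le j\le M}U_0(j,x)\le(1+\omega_\sigma)U_0(n)+\chi\,\omega_\sigma\varepsilon^2.$$

**Proof.** Throughout, $\sigma$ is small. Note that $M_0\to\infty$ as $\sigma\to0$.

(i) We have $|x_{M_1}|\le4\sigma L\le\sigma L^{3/2}$, so $M<M_1$. For $k\le M$ it follows that $|a_k-1|=\sigma|\zeta_k|/|x_k|\le\delta$.

For $k\le M_0$, (2.1) gives $b_k\ge c\,b_{M_0-1}>c\sigma L^2$. As $M_0\le M_1$, we get $|x_k|\ge c\sigma L^2-3\sigma L>\sigma L^{3/2}$. Together with (2.3), this yields $M\ge M_0$.

(ii) Fix $\kappa>0$. It suffices to prove the inequality with $\kappa$ in place of $\omega_\sigma$ for all small $\sigma$, uniformly in $n$ and on $\mathcal B$. Put $N=n\wedge M$, $v=(x_k^{-2})_{k\le N}$ and $w=(b_k^{-2})_{k\le n}$.

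By (i), $\|v\|\le(1+\delta)^2\|w\|$, so $\Psi(\|v\|)\le(1+\delta)^3\Psi(\|w\|)$ for large $N$. By Lemma 2(ii), there is $n_0$ such that $u(v)\le(1+\kappa)u(w)$ whenever $N\ge n_0$ and $\sigma$ is small.

Suppose now that $N<n_0$. For small $\sigma$ we have $M\ge M_0\ge n_0$, so $N=n$. Thus $w$ is one of finitely many vectors, and $v\to w$ uniformly on $\mathcal B$ as $\sigma\to0$. We apply Lemma 2(i).

- If $h_w(0)>1$, then $u(w)>0$, so eventually $u(v)\le(1+\kappa)u(w)$.
- If $h_w(0)<1$, then eventually $u(v)=0$.
- If $h_w(0)=1$ and $n\ge2$, then $\chi=1$, and eventually $u(v)\le\kappa$.
- If $h_w(0)=1$ and $n=1$, then $u(v)\to0$. For $j\ge2$ we have $U_0(j,x)/\varepsilon^2\ge h_{(x_1^{-2},x_2^{-2})}(0)-1$, and this lower bound has a positive limit. So eventually the minimum is attained at $j=1$, and the left-hand side vanishes. $\square$

## 5. Proof of Theorem 1

Write
$$R^*=R_\alpha(\theta,\bar N_0),\qquad D=\varepsilon^2\gamma^{-4\beta-1},\qquad\Gamma_0=\sum_{M_0<k\le\bar N_0}\theta_k^2,\qquad W=\frac{\sigma^2}{\varepsilon^2}\sum_{k\ge1}\theta_k^2\zeta_k^2.$$
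By Minkowski's inequality,
$$\mathbb EW^q\le\mathbb E|\zeta_1|^{2q}\,\big(\sigma^2\|\theta\|^2/\varepsilon^2\big)^q,\qquad q\ge1.\tag{5.1}$$

We first prove (3.1) with $\Gamma_0$ in place of $\Gamma(\theta)$. In Steps 1–3 we assume $\sigma\le\sigma_0$, decreasing $\sigma_0$ if necessary.

**Step 1: the selected bandwidth.** Condition on $x$, and suppose that $\mathcal B$ holds. For $k\le M$,
$$z_k:=y_k/x_k=\mu_k+s_k\xi_k,\qquad\mu_k=a_k\theta_k,\qquad s_k=a_k\varepsilon/b_k.$$
By Lemma 3(i), Lemma 1 applies with $m=M$. In its notation,
$$V_\alpha(x,y,n)=r(n)-S_n+(1+\alpha)U_0(n,x)-r(0).$$
Put $N=\bar N_0\wedge M$ and $p=(1+\alpha)\,[U_0(N,x)-\min_{1\le j\le M}U_0(j,x)]$. The definition of $N^\star$ gives
$$r(N^\star)\le r(N)+p+S_{N^\star}-S_N.$$
By Lemma 1,
$$(1-2\gamma)\,\mathbb E_xr(N^\star)\le(1+2\gamma)\,r(N)+p+CD.$$

Now set
$$Q=\sum_{\bar N_0<k\le M}\theta_k^2+\varepsilon^2\sum_{k\le\bar N_0}b_k^{-2}+(1+\alpha)U_0(\bar N_0),\qquad\nu=\delta+\big(1+\chi(1+\alpha)\big)\omega_\sigma.$$
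Lemma 3 and the bound $\varepsilon^2\le d_1^2Q$ give $r(N)+p\le(1+C\nu)Q$. Since $\gamma\le1/4$, we conclude that
$$\mathbb E_xr(N^\star)\le(1+C\gamma+C\nu)\,Q+CD.\tag{5.2}$$

**Step 2: the loss on $\mathcal B$.** We have $z_k-\theta_k=s_k\xi_k-\sigma\zeta_k\theta_k/x_k$. Using $(s+t)^2\le(1+\gamma)s^2+2t^2/\gamma$,
$$\|\theta^\star-\theta\|^2\le(1+\gamma)\sum_{k\le N^\star}s_k^2\xi_k^2+\frac2\gamma\sum_{k\le N^\star}\frac{\sigma^2\zeta_k^2\theta_k^2}{x_k^2}+\frac1{(1-\delta)^{2}}\sum_{N^\star<k\le M}\mu_k^2+\sum_{k>M}\theta_k^2.\tag{5.3}$$

For the first term, Lemma 1 with all means equal to zero and $N=0$ gives
$$\mathbb E_x\sum_{k\le N^\star}s_k^2\xi_k^2\le(1+2\gamma)\,\mathbb E_x\sum_{k\le N^\star}s_k^2+CD.$$

The second term is at most $2K\varepsilon^2(N^\star)^{2\beta}W/\gamma$. Distinguishing the cases $W\le\gamma^2n$ and $W>\gamma^2n$, as in the proof of Lemma 2 of Marteau (2009), we have for every $n\ge1$
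$$n^{2\beta}W/\gamma\le\gamma n^{2\beta+1}+\gamma^{-4\beta-1}W^{2\beta+1}.$$
Since $\varepsilon^2n^{2\beta+1}\le Cr(n)$, the second term is at most $C\gamma\,r(N^\star)+CDW^{2\beta+1}$.

Substituting these bounds in (5.3),
$$\mathbb E_x\|\theta^\star-\theta\|^2\le(1+C\gamma+C\delta)\,\mathbb E_xr(N^\star)+\sum_{k>M}\theta_k^2+CD(1+W^{2\beta+1}).$$
We have $Q\le R^*$. Since $M\ge M_0$, we also have $Q+\sum_{k>M}\theta_k^2\le R^*+\Gamma_0$. Insert (5.2), integrate over $\mathcal B$, and use (5.1):
$$\mathbb E\|\theta^\star-\theta\|^2\mathbf 1_{\mathcal B}\le(1+C\gamma+C\nu)R^*+\Gamma_0+CD\Big(1+\frac{\sigma^2}{\varepsilon^2}\|\theta\|^2\Big)^{2\beta+1}.\tag{5.4}$$

**Step 3: the loss outside $\mathcal B$.** For $k\le M$ we always have $|x_k|>\sigma L^{3/2}$. Hence, for any $\sigma\in(0,1)$,
$$\mathbb E_x\|\theta^\star-\theta\|^2\le\|\theta\|^2+\sum_{k\le M}\mathbb E_x(y_k/x_k-\theta_k)^2\le\|\theta\|^2+\frac{\varepsilon^2(M+W)}{\sigma^2L^3}.\tag{5.5}$$

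For $k\ge M_1$, (2.1) gives $b_k\le(d_1/d_0)\sigma L$. So $P(|x_k|>\sigma L^{3/2})\le1/2$ when $\sigma$ is small. By independence, $P(M\ge M_1+j)\le2^{-j}$ for $j\ge 0$, and therefore $\mathbb EM^2\le CM_1^2$.

Moreover, $P(\mathcal B^c)\le2M_1e^{-9L^2/2}$ and $M_1\le Ce^{L/\beta}$. The Cauchy–Schwarz inequality, (5.1) and (5.5) now give
$$\mathbb E\|\theta^\star-\theta\|^2\mathbf 1_{\mathcal B^c}\le C\big(\|\theta\|^2+e^{2L}M_1\big)\,e^{L/(2\beta)-9L^2/4}\le CM_1(1+\|\theta\|^2)e^{-L^2}.$$
Adding this to (5.4) proves the claim for $\sigma\le\sigma_0$, with $\rho_\sigma=C(\delta+\omega_\sigma)$.

**Step 4: the range $\sigma>\sigma_0$.** Here $\rho_\sigma$ only has to be finite. We have
$$\mathbb EM\le\sum_{m\ge1}\prod_{k\le m}P(|x_k|>\sigma L^{3/2})<\infty,$$
because the factors tend to $P(|\zeta_1|>L^{3/2})<1$.

Put $\Lambda=1+\sigma^2\|\theta\|^2/\varepsilon^2$. By (5.5), there is a finite $K_\sigma$, depending only on $\sigma$ and $(b_k)$, such that
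$$\mathbb E\|\theta^\star-\theta\|^2\le K_\sigma\varepsilon^2\Lambda\le\varepsilon^2\Lambda^{2\beta+1}+K_\sigma^{1+1/(2\beta)}\varepsilon^2.$$
Since $\varepsilon^2\le d_1^2R^*$, we may take $\rho_\sigma=d_1^2K_\sigma^{1+1/(2\beta)}$.

**Step 5: from $\Gamma_0$ to $\Gamma(\theta)$.** Let $\omega'_\sigma$ be the least nonnegative number such that
$$U_0(M_0)\le(1+\omega'_\sigma)\,U_0(n)\quad\text{for all }n\ge M_0.$$
It does not depend on $\varepsilon$. It is finite: if $U_0(M_0)>0$, then Lemma 2(i) gives $U_0(n)\ge\mathbb E(\eta_{M_0})_+-\varepsilon^2>0$ for all $n\ge M_0$. It tends to 0 as $\sigma\to0$ by Lemma 2(ii), because $\Psi$ is increasing and $M_0\to\infty$.

By the definition of $\Gamma(\theta)$,
$$\Gamma_0\le\Gamma(\theta)+\omega'_\sigma(1+\alpha)U_0(\bar N_0)\le\Gamma(\theta)+\omega'_\sigma R^*.$$
Replacing $\rho_\sigma$ by $\rho_\sigma+\omega'_\sigma$ yields (3.1). $\square$
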